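# The Price of Drift: A Black-Box Lower Bound on the Sample Complexity of Diffusion Models with Arbitrary Forward Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. [2024] add a drift to the variance exploding (VE) forward process to reduce the sample complexity, meaning the number of sequential score evaluations, and they reuse a pretrained VE score to run the new process. We ask how much any redesign of the forward process can gain.

We allow every forward process whose regression target has polynomial dimension and a bounded fourth moment. The new score may be computed with $Q$ calls to an approximate VE score and unlimited other computation. The process, the score network and the sampler may also depend on the data through $S$ learned bits. We prove that, for some data distribution on $[-1,1]^d$ and some accurate VE score, every such sampler that tolerates inverse-polynomial $L_2$ score error and reaches $W_1$ error $\sqrt d/32$ needs
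$$\widetilde\Omega\Big(\sqrt{d/\log(dQS)}\Big)$$
rounds of evaluations, even with polynomially many evaluations per round.

For quasi-polynomial $Q$ and $S$, this matches the known $\widetilde O(\sqrt d)$ upper bound for the VE process without drift. A constant number of rounds requires $QS=\exp(\widetilde\Omega(d))$. The result is a worst-case, black-box bound and uses no complexity assumption.

## 1 Introduction

A diffusion model corrupts data by a forward process, learns the score of the corrupted data by regression, and generates samples by evaluating that score repeatedly. The forward process is a design choice. Besides the VE and variance preserving processes [Song et al., 2021], one may use matrix-valued or nonlinear drifts, momentum, heavy-tailed noise, masking, or a learned encoder.

Yang et al. [2024] propose to use this freedom to lower the sample complexity. Their drifted VESDE has a faster forward convergence rate, which improves their bound on the number of reverse steps. They also run it with a network trained for the pure VESDE. This combination is attractive, because fewer evaluations are useful only if the new score is still affordable.

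For isotropic Gaussian noise, the limit is now known. With inverse-polynomial score error, $\widetilde\Omega(\sqrt d)$ evaluations are necessary [Xun and Price, 2026], and $\widetilde O(\sqrt d)$ suffice when that error is small enough [Wang and Zhang, 2026]. The lower bound relies on the concentration of the Gaussian log-likelihood, which a general forward process need not have. This leaves the following question:

*Can some other forward process beat $\sqrt d$ evaluations while its score remains affordable, given the VE score?*

We show that it cannot, up to logarithmic factors, when the VE score is used as a black box. Our contributions are as follows.

1. We prove the trade-off $K^2\log(dQS)=\Omega(d/\log^4d)$ between the number $K$ of rounds, the number $Q$ of VE calls per new score evaluation, and the number $S$ of learned bits (Theorem 4.1). It holds in the worst case, for samplers that tolerate inverse-polynomial score error. It needs no linearity, smoothness or locality of the forward process.
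2. We construct data distributions with $\widetilde\Theta(\sqrt{d/\log(dQS)})$ sequentially hidden levels. Their VE score can be approximated at every noise level by following a single path in a table (Proposition 5.1).
3. We develop an exploration-based framework. It replaces any affordable score estimate by an almost equally accurate one that exposes only $O(\log d)$ new levels per round (Section 6). The bound on $Q$ is essential: without it, the same distributions can be sampled in one round (Proposition 5.2).

## 2 Related Work

**Analyses of the forward process.** Yang et al. [2024] analyze a scalar linear drift for compactly supported data. Brešar and Mijatović [2024] show that the Ornstein–Uhlenbeck process is hard to beat in forward convergence time within a broad class of diffusions. Pang et al. [2026] study discretization for matrix-valued schedules. These works concern the forward convergence or a given sampler. Our bound covers the process and the sampler together.

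**Lower bounds for Gaussian noise.** The closest work is Xun and Price [2026]. They hide the size of one random codebook and construct an accurate score estimate whose replies are usually uninformative. We use both ideas, but we hide a size at every node of a tree. Wang and Zhang [2026] determine the dependence on the score error, and [Settling, 2026] also addresses the gap between $\sqrt d$ and $d$. Kou and Wang [2026] prove lower bounds on adaptive rounds, including a linear bound for boxes with geometrically separated scales. These results fix the Gaussian forward process.

**Techniques.** Anari et al. [2024] use linear codes with staggered thresholds to bound parallel sampling from counting oracles. Chen et al. [2025] use Reed–Solomon codes in lower bounds for masked diffusion. Our construction also uses concatenated codes [Forney, 1966], multistage decoding [Imai and Hirakawa, 1977] and soft covering [Han and Verdú, 1993]. We handle learned bits by the repetition argument of Impagliazzo and Kabanets [2010] and Chung et al. [2020].

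## 3 The General Forward Process and Its Cost

Fix a constant $a\ge4$. The data $X\sim q_0$ lie in $[-1,1]^d$.

### 3.1 The VE Teacher

Let $p_\sigma=q_0*\mathcal N(0,\sigma^2\mathbf I)$. A *teacher* for $q_0$ is a function $s^{\rm VE}$ with
$$\|s^{\rm VE}(\sigma,\cdot)-\nabla\log p_\sigma\|_{L_2(p_\sigma)}\le d^{-a}/\sigma\qquad\text{for all }\sigma>0 .$$

### 3.2 The General Forward Process

A *forward process* has a finite set of times. For each time $t$, it specifies a Markov kernel from $x\in[-1,1]^d$ to a pair $(Y_t,\xi_t)$. The observation $Y_t$ lies in an arbitrary measurable space, and $\xi_t\in\mathbb R^p$ is the regression target.

**Assumption 3.1.** We have $p\le d^a$ and $\mathbb E[\|\xi_t\|^4\mid X=x]\le1$ for all $x$ and $t$.

The *score* is $s_t(y)=\mathbb E[\xi_t\mid Y_t=y]$. An estimate $\hat s$ is *$\epsilon$-accurate* if
$$\mathbb E\|\hat s_t(Y_t)-s_t(Y_t)\|^2\le\epsilon^2\qquad\text{for every }t .$$

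The constant $1$ in Assumption 3.1 only fixes the units. For an SDE with transition density $k_t$, take $\xi_t=\nabla_y\log k_t(X,Y_t)/\nu_t$, where $\nu_t$ bounds the conditional $L_4$ norm of the numerator. By denoising score matching [Vincent, 2011], $\nu_ts_t$ is the usual score, whatever the drift. Denoisers, flow matching velocities and masked-token predictors have the same form.

### 3.3 The Score Network and the Sampler

**Definition 3.2.** A *$(Q,K)$-model* has three parts.

- A forward process satisfying Assumption 3.1.
- A *network*: a deterministic algorithm that maps $(t,y)$ to $\mathbb R^p$ using at most $Q$ adaptive calls to a teacher.
- A *sampler*: a randomized algorithm that queries a score estimate in $K$ adaptive rounds, with at most $d^a$ queries per round, and returns a point of $\mathbb R^d$.

All other computation is free. An *$S$-bit family* is a set of at most $2^S$ models, each with at most $2^S$ times.

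We let the model be selected from the family with full knowledge of $q_0$ and the teacher. The $S$ bits can therefore describe a learned drift, schedule, encoder, decoder and network weights, obtained by any training method.

**Definition 3.3.** A model *$\epsilon$-succeeds* on $(q_0,s^{\rm VE})$ if both conditions hold:

1. Its network, run with $s^{\rm VE}$, is $\epsilon/2$-accurate.
2. For every $\epsilon$-accurate estimate, the sampler's output law is within $W_1$ distance $\sqrt d/32$ of $q_0$.

The second condition is the usual form of a convergence guarantee under $L_2$ score error. It also prevents the network from hiding a finished sample in its low-order digits.

For example, the drifted VESDE has $Y_t=\alpha_tX+\sigma_tG$ with $G$ standard Gaussian. Its usual score is $\alpha_t^{-1}\nabla\log p_{\sigma_t/\alpha_t}(y/\alpha_t)$, so it has an accurate network with $Q=1$.

**Notations.** We write $[n]=\{1,\dots,n\}$. The constants $c,C>0$ depend only on $a$. Tildes hide powers of $\log d$. All maps are measurable.

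## 4 The Lower Bound for Arbitrary Forward Processes

**Theorem 4.1.** *There is $c>0$ with the following property. Let $d\ge2$ and $Q,S,K\ge1$ be integers with*
$$K\le\frac{c}{\log^2d}\sqrt{\frac{d}{\log(dQS)}},$$
*and let $\epsilon\in[d^{-a},1]$. For every $S$-bit family of $(Q,K)$-models, there are a distribution $q_0$ on $[-1,1]^d$ and a teacher for $q_0$ on which no model of the family $\epsilon$-succeeds.*

Rearranging the inequality gives the price of a speedup.

**Corollary 4.2.** *Let $\epsilon\in[d^{-a},1]$. Suppose that, for every $q_0$ and every teacher, some member of an $S$-bit family of $(Q,K)$-models $\epsilon$-succeeds. Then*
$$\log(dQS)\ge\frac{c^2d}{K^2\log^4d}.$$
*In particular, $K\le d^{1/2-\gamma}$ with fixed $\gamma>0$ requires $QS\ge\exp(\widetilde\Omega(d^{2\gamma}))$.*

**The VE process without drift attains the bound.** Wang and Zhang [2026, Section 2.2] prove the following. For any $q_0$ on the cube, $\widetilde O(\sqrt d)$ evaluations on a polynomial grid of noise levels suffice to sample $p_{0.01}$ within total variation $0.01$, provided the $L_2$ score error at each level $\sigma$ is at most $d^{-1/4}/\sigma$.

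For the VE process one can take $\nu=2\sqrt d/\sigma$, so their error condition holds when $\epsilon\le1/d$ and $d$ is large. Projecting their output onto the cube gives $W_1\le0.03\sqrt d$. Thus a single model with $Q=1$ always succeeds with $K=\widetilde O(\sqrt d)$. At this accuracy, the optimal sample complexity over all models with quasi-polynomial $Q$ and $S$ is therefore $\widetilde\Theta(\sqrt d)$.

**The other end is also tight.** With $S=2^{O(d)}$ bits, the sampler can store an approximation of $q_0$ on a $(\sqrt d/64)$-net. Corollary 4.2 says that a constant number of rounds costs this much, up to logarithms in the exponent.

**Remark 4.3.** Theorem 4.1 also applies to the VE process itself, on any grid of at most $2^{{\rm poly}(d)}$ noise levels. It then says that polynomially many parallel queries cannot reduce the number of rounds below $\Omega(\sqrt d/\log^{5/2}d)$, even at constant Wasserstein error per coordinate.

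## 5 The Hard Distribution and Its VE Score

For a large constant $C$, set
$$b=\lceil C\log_2(dQS)\rceil,\quad F=2^b,\quad n=\lfloor\sqrt{d/(32b)}\rfloor,\quad m=\lfloor d/n\rfloor,$$
$$h=\lceil\log_2d\rceil,\quad \kappa=4h+1,\quad N=\lfloor n/(3\kappa)\rfloor .$$
We choose $c$ after $C$. Since $K\ge1$, a small $c$ forces $d$ and $N$ to be large. Then $\kappa N+1\le n/2$, $m\ge32nb$ and $nm\ge d/2$.

Let $\mathbb F$ be the field with $F$ elements. Let ${\rm RS}(k)\subset\mathbb F^n$ consist of the values of polynomials of degree less than $k$ at $n$ fixed distinct points. In a uniform element of any coset of ${\rm RS}(k)$, any $k$ coordinates are independent and uniform. Distinct elements of the coset differ in more than $n-k$ coordinates.

**The table.** Consider the tree whose nodes of depth $j\le N$ are the sequences of $j$ words from $\mathbb F^n$. A *table* $\omega$ gives each non-leaf node $v$ an entry $(e_v,o_v)\in\{0,1\}\times\mathbb F^n$. If $v$ has depth $j-1$, its allowed children are $vz$ for
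$$z\in\mathcal C_v:=o_v+{\rm RS}(\kappa j+e_v).$$
Draw a leaf $u=(u_1,\dots,u_N)$ by repeatedly moving to a uniform allowed child. Let $\mu(v)$ be the probability of passing through $v$.

**The data.** For $i\in[n]$, form a word of length $L_i=N+i$ from the symbols $u_{1,i},\dots,u_{N,i}$ followed by $i$ independent uniform padding symbols. Encode it by a fixed inner code $c_i:\mathbb F^{L_i}\to\{\pm1\}^m$. Concatenate the $n$ blocks and append $d-nm$ zeros. The law of the result is $q^\omega$.

**Proposition 5.1.** *There are inner codes of minimum Hamming distance at least $m/4$, and a deterministic algorithm reading at most $N$ table entries per call, such that for every table $\omega$ the algorithm is a teacher for $q^\omega$.*

The proof is in Appendix A. Given the earlier levels, Gaussian noise either reveals or erases a block's next symbol, apart from a few borderline blocks. The unequal padding staggers the thresholds of the blocks. As a result, the early levels can be interpolated one after another. At the later levels, so few symbols are visible that the table has almost no effect on the score.

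The difficulty of these distributions depends on the cost of the score. Without a bound on that cost, a hashing argument in the spirit of Jerrum et al. [1986] samples them in one round (Appendix D).

**Proposition 5.2.** *There are a forward process and a one-round sampler with $d^3$ queries, both independent of $\omega$, that sample every $q^\omega$ within total variation $O(1/d)$ from any $d^{-4}$-accurate estimate.*

**Remark 5.3.** It also matters that the forward process does not read the table. Otherwise it could output the first $\kappa j+e_v$ symbols of each level, one extra uniform symbol whenever $e_v=0$, and the padding. This output is uniform and determines $X$ after $N$ look-ups, so one evaluation would suffice. Teacher-generated couplings play this role in distillation.

## 6 The Exploration-based Analysis Framework

From now on, the table entries are independent and uniform. We use the teacher of Proposition 5.1, so a network reads at most $Q'=QN$ entries per evaluation. Set
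$$M=100/\epsilon,\qquad\eta=d^{-4a-3},\qquad\theta=\eta/Q',\qquad\ell=\lceil\log_2((N+1)/\eta^3)\rceil .$$
For $C$ large and then $c$ small, the hypothesis of Theorem 4.1 gives
$$F\ge12SQ'/\eta^3,\qquad K\ell\le N-2. \tag{1}$$

### 6.1 The Reduction to Finite Observations

Fix a model and a time. Project the target and the network output onto the ball of radius $M$. By Assumption 3.1, this changes the score by at most $1/M$ in $L_2$.

There are finitely many tables. We can therefore partition the observation space into finitely many cells on which, for every table, the score of the projected target and the projected network each vary by at most $\epsilon/100$. Replace the observation by its cell. Let $\bar s$ be the resulting score, and let $A$ be the projected network evaluated at a fixed representative of the cell. In $L_2$ under the law of the observation,
$$\|\bar s-s_t\|\le0.02\epsilon,\qquad\|A-\bar s\|\le0.53\epsilon\ \text{ if the network is $\epsilon/2$-accurate.} \tag{2}$$

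For a node $v$, continue $v$ to a leaf using uniform words of $\mathbb F^n$, ignoring the table, and then encode and corrupt the result. Let $k(y\mid v)$ be the probability of cell $y$. Let $\xi_v(y)$ be the conditional mean of the projected target, or $0$ if that probability vanishes. Neither quantity depends on $\omega$. Define the *weight*
$$W_v(y)=\mu(v)\,k(y\mid v).$$
Because $o_v$ is uniform, averaging over the entry at $v$ gives
$$\mathbb E\sum_{z\in\mathcal C_v}W_{vz}=W_v,\qquad\mathbb E\sum_{z\in\mathcal C_v}W_{vz}\xi_{vz}=W_v\xi_v. \tag{3}$$
Cells with $k(y\mid{\rm root})=0$ never occur under any table. Our estimate returns $0$ on them.

### 6.2 The Exploration

For each remaining cell $y$, draw $U_0,\dots,U_{N-1}$ uniformly from $[1,2]$. Start with the frontier $\mathcal F_0=\{{\rm root}\}$, and write
$$Z_j=\sum_{v\in\mathcal F_j}W_v,\qquad Z_j^*=\max_{i\le j}Z_i .$$
At step $j=0,\dots,N-1$, *open* every node $v\in\mathcal F_j$ of depth $j$ with
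$$W_v\ge\tau_j:=\theta U_jZ_j^* .$$
Opening a node means reading its entry and replacing it by its allowed children. This gives $\mathcal F_{j+1}$. The root is always opened, and at most $1/\theta$ nodes are opened per step. Put
$$\tilde s(y)=\frac{\sum_{v\in\mathcal F_N}W_v\xi_v}{Z_N+\eta Z_N^*},\qquad\hat s(y)=\tilde s(y)+\zeta_y,$$
where $\zeta_y$ is uniform on $[0,\epsilon/(10\sqrt p)]^p$.

We call the variables $U_j$ and $\zeta_y$ the *seeds*. They are independent of each other and of the table, and are drawn separately for each model, time and cell. Once the table and the seeds are fixed, $\hat s$ is a deterministic score estimate.

The first lemma says that the exploration is almost as accurate as the network.

**Lemma 6.1.** *Fix a model, a time and the seeds. With probability at least $1-e^{-3S}$ over the table,*
$$\|\tilde s-\bar s\|^2\le\|A-\bar s\|^2+0.07\epsilon^2 .$$

The second lemma says that the exploration reveals too little for sampling.

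**Lemma 6.2.** *Fix a model. With probability at least $1-2^{-S-2}$ over the table and the seeds, its sampler, run with $\hat s$, has output law at $W_1$ distance more than $\sqrt d/32$ from $q^\omega$.*

The proofs are in Appendices B and C. The hidden bits $e_v$ drive Lemma 6.2. Beyond the levels that the sampler knows, a path must keep enough weight to be opened, while (3) makes a very large weight unlikely. Changing $e_v$ multiplies or divides a child's weight by $F$, which exceeds the width of this window. So at least half of the remaining expected weight leaves the window at each level, whatever the forward process.

**Proof of Theorem 4.1.** Take a union bound over all models and times. The total failure probability in the two lemmas is at most $4^Se^{-3S}+1/4<1$. Fix a table and seeds for which all their conclusions hold, and let $q_0=q^\omega$.

Suppose a model has an $\epsilon/2$-accurate network. By (2) and Lemma 6.1, $\|\tilde s-\bar s\|\le0.6\epsilon$ at every time. Hence $\hat s$ has error at most $(0.6+0.02+0.1)\epsilon<\epsilon$. By Lemma 6.2, the sampler fails on this $\epsilon$-accurate estimate. ∎

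## 7 Conclusion

In the worst case and in the black-box setting, no forward process with a quasi-polynomial budget improves on the pure VE process by more than logarithmic factors, for samplers that tolerate a small inverse-polynomial score error. A polynomial saving in rounds requires a stretched-exponential number of teacher calls or learned bits.

**Future Work and Limitation.** The trade-off is tight at its two ends, and we do not know whether it is tight in between. Our teacher reads few table entries but performs exponential-time computations on the inner codes. The theorem is therefore not a circuit lower bound, and it does not cover an exact teacher. It also leaves room for a drift to help on structured data, or to improve a particular discretization.

## References

N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. *STOC*, 2024.

M. Brešar and A. Mijatović. Non-asymptotic bounds for forward processes in denoising diffusions: Ornstein–Uhlenbeck is hard to beat. arXiv:2408.13799, 2024.

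S. Chen, K. Cong, and J. Li. Optimal inference schedules for masked diffusion models. arXiv preprint, 2025.

K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.

G. D. Forney. *Concatenated Codes*. MIT Press, 1966.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

H. Imai and S. Hirakawa. A new multilevel coding method using error-correcting codes. *IEEE Trans. Inf. Theory*, 1977.

R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. *RANDOM*, 2010.

M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theor. Comput. Sci.*, 1986.

Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

T. Pang, Z. Shen, and R. Zhang. Forward-evolution error analysis and adaptive design for matrix-valued diffusion models. arXiv:2608.15103, 2026.

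[Settling] Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.

S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

R. Yang, Z. Wang, B. Jiang, and S. Li. Leveraging drift to improve sample complexity of variance exploding diffusion models. *NeurIPS*, 2024.

# Appendix

## A The Proof of Proposition 5.1

Write $\rho=1/\sigma$, $y=\rho X+G$ and $\psi_\rho(y)=\mathbb E[X\mid y]$. Since $\nabla\log p_\sigma(x)=(\psi_\rho(\rho x)-x)/\sigma^2$, it suffices to approximate $\psi_\rho$ within $d^{-a}\sigma$ in $L_2$. In Steps 1–4, $\rho$ belongs to a grid of $[0,d]$ with mesh $\gamma=d^{-2a-6}$.

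**Step 1: the inner codes.** For $w\in\{\pm1\}^m$, let $\varphi_w$ be the density of $\mathcal N(\rho w,\mathbf I_m)$. Let $\bar\varphi$ be its average over $w$, and put $\Lambda(w,\cdot)=\varphi_w/\bar\varphi$. Let $\Lambda_i$ be this ratio at the true codeword and the observation $y_i$ of block $i$. By sign symmetry, $\Lambda_1,\dots,\Lambda_n$ are i.i.d., whatever the joint law of the codewords. Define
$$T_i=L_i-\lceil\log_F\Lambda_i\rceil .$$
Call block $i$ *blank at level $j$* if $T_i>j$. Equivalently, $\Lambda_i\le F^{L_i-j-1}$.

For the next two definitions, let the word of block $i$ be uniform, and put $\delta=F^{-1/2}$.

- Given $y_i$ and the first $j-1$ symbols, the block *votes* for a value of its $j$-th symbol if that value has posterior probability at least $1-\delta$. It *fails at level $j$* if, given the true first $j-1$ symbols, it votes wrongly, or if $T_i\le j-3$ and it does not vote. Let $\pi_{ij}$ be the probability of failure.
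- Let $\lambda_i(z)$ be $F$ times the posterior probability that the $j$-th symbol is $z$, given $y_i$, the first $j-1$ symbols and whether the block is blank at level $j$. Put
$$g_{ij}=\mathbb E\Big[\mathbf 1\{T_i>j\}\,\frac1F\sum_{z\in\mathbb F}|\lambda_i(z)-1|\Big].$$

Choose all codewords independently and uniformly. We bound the averages of $\pi_{ij}$ and $g_{ij}$ over this choice.

A wrong vote has probability at most $\delta$. If $T_i\le j-3$, then $\Lambda_i>F^{L_i-j+2}$. Given the true word, its codeword and $y_i$, the other words with the same first $j-1$ symbols have total likelihood ratio of mean at most $F^{L_i-j+1}$. This total exceeds $\delta\Lambda_i$ with probability at most $1/(\delta F)=\delta$. If it does not, the block votes correctly. Hence $\mathbb E\pi_{ij}\le2\delta$.

Next fix the first $j-1$ symbols and $y_i$. Let $R_z$ be the average of $\Lambda\,\mathbf 1\{\Lambda\le F^{L_i-j-1}\}$ over the $F^{L_i-j}$ codewords whose next symbol is $z$. Let $\bar R$ be the average of the $R_z$. On the blank event, $y_i$ has sub-probability density $\bar\varphi\bar R$, and $\lambda_i(z)=R_z/\bar R$. So $g_{ij}$ is the average of $\int\bar\varphi\,|R_z-\bar R|$ over prefixes and $z$. For fixed $y_i$, the $R_z$ are i.i.d. with variance at most $1/F$. Hence $\mathbb Eg_{ij}\le\delta$.

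There are polynomially many triples $(i,j,\rho)$. For large $C$, Markov's inequality shows that with probability at least $3/4$,
$$\pi_{ij},\,g_{ij}\le F^{-1/4}\qquad\text{for all }i,j\text{ and all grid values }\rho. \tag{4}$$
Some inner code has distance below $m/4$ with probability at most $nF^{4n}e^{-m/8}\le1/4$. Fix codes that satisfy (4) and have distance at least $m/4$.

**Step 2: the decoder.** Start at the root. At a non-leaf node $v$, read its entry and compute the votes for the next level, using the symbols of $v$ as prefixes. If exactly one $z\in\mathcal C_v$ agrees with all votes, move to $vz$. Otherwise stop. This reads at most $N$ entries.

Let $\mathbb P_l$ be the law in which the first $l$ levels follow the table and the remaining levels are uniform in $\mathbb F^n$. Under every $\mathbb P_l$, each block's word is uniform.

Call an outcome *bad* if some block fails at some level, or if some integer in $[-1,N]$ is the value of more than $h$ of the $T_i$. The $T_i$ are independent and the $T_i-i$ are identically distributed, so $\sum_i\mathbb P(T_i=r)\le1$ for every integer $r$. Therefore
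$$\mathbb P_l({\rm bad})\le p_{\rm bad}:=nNF^{-1/4}+(N+2)/h!\,.$$

We claim that, outside the bad event,
$$\text{if at least $\kappa j$ blocks are not blank at level $j$, the decoder reads the entry at }(u_1,\dots,u_{j-1}). \tag{5}$$
Indeed, for each $1\le l<j$,
$$\#\{i:T_i\le l-3\}\ge\kappa j-h(j-l+3)\ge\kappa l+1 .$$
So level $l$ receives at least $\kappa l+1$ votes, all correct, and these determine $u_l$. Induction on $l$ proves (5).

**Step 3: the estimator.** Let $f$ be the constant $1$ or one coordinate of $X$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Define
$$H_v^f(y)=\mu(v)\,\mathbb E_v[f(X)\varphi(y-\rho X)],\qquad\Delta_v^f=\sum_{z\in\mathcal C_v}H^f_{vz}-H_v^f,$$
where $\mathbb E_v$ continues $v$ uniformly. The sum of $H_v^f$ over the leaves is
$$H^f=H^f_{\rm root}+\sum_{v\text{ non-leaf}}\Delta^f_v ,$$
and the coordinates of $\psi_\rho$ are the ratios $H^f/H^1$.

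Let $\widehat H^f$ keep only those $\Delta_v^f$ for which the decoder read $v$. Let $\hat\psi_\rho$ have coordinates $\widehat H^f/\widehat H^1$. This needs no further look-ups. Since $\widehat H^f$ is a sum of $H_v^f$ over a frontier of the tree, we have $\widehat H^1>0$ and $|\widehat H^f|\le\widehat H^1$.

**Step 4: the omitted terms.** Fix $j$ and consider the unread nodes $v$ of depth $j-1$. Split each density according to the set $B$ of blocks that are blank at level $j$. This gives $\Delta_v^f(y)=\sum_B\Delta_v^f(y,B)$.

For the terms with $n-|B|\ge\kappa j$, use $|\Delta^f_v|\le H_v^1+\sum_zH^1_{vz}$. By (5), their total integral is at most $\mathbb P_{j-1}({\rm bad})+\mathbb P_j({\rm bad})\le2p_{\rm bad}$.

Now suppose $n-|B|<\kappa j$. The blocks are independent under uniform continuation, so
$$\Delta_v^f(y,B)=H_v^1(y,B)\,\big(\mathbb E_{z\sim\mathcal C_v}-\mathbb E_{z\sim\mathbb F^n}\big)\big[P(z)\bar f(z)\big],\qquad P(z)=\prod_{i}\lambda_i(z_i).$$
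Here $\bar f(z)$ is the conditional mean of $f$. It is bounded by $1$ and depends on at most one coordinate of $z$. Put
$$\widetilde P=\prod_{i\notin B}\lambda_i(z_i),\qquad P^-=\widetilde P\prod_{i\in B}\min\{\lambda_i(z_i),1\}.$$
The function $\widetilde P\bar f$ depends on at most $\kappa j$ coordinates, so its two expectations agree. It remains to bound
$$|P-\widetilde P|\le(\widetilde P-P^-)+(P-P^-)$$
under either law of $z$.

For the first term, $\kappa j$-wise independence and $\mathbb E_z\lambda_i(z_i)=1$ give
$$\mathbb E_z(\widetilde P-P^-)\le\sum_{i\in B}\mathbb E_z\big[\widetilde P\,(1-\lambda_i(z_i))_+\big]=\sum_{i\in B}\mathbb E_z(1-\lambda_i(z_i))_+ .$$
The second term is nonnegative for every $B$, so we may drop the restriction on $B$. For fixed $v$ and $z$, independence of the blocks and $\mathbb E_v\lambda_i(z_i)=1$ give
$$\mathbb E_v(P-P^-)=1-\prod_i\Big(1-\mathbb E_v\big[\mathbf 1_{i\in B}(\lambda_i(z_i)-1)_+\big]\Big)\le\sum_i\mathbb E_v\big[\mathbf 1_{i\in B}(\lambda_i(z_i)-1)_+\big].$$
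Average both bounds over $v\sim\mu$, $(y,B)$ and $z$. Each block's prefix and each $z_i$ are uniform, so the two bounds add up to at most $\sum_ig_{ij}\le nF^{-1/4}$.

Summing over the two laws of $z$ and over all levels gives
$$\int|H^f-\widehat H^f|\,dy\le e:=2N\big(nF^{-1/4}+p_{\rm bad}\big).$$
Since $h!$ grows faster than every power of $d$, we have $e\le d^{-2a-4}$ for large $C$ and $d$. Moreover,
$$H^1\,\big|H^f/H^1-\widehat H^f/\widehat H^1\big|\le|H^f-\widehat H^f|+|H^1-\widehat H^1| .$$
Each coordinate error therefore has mean at most $2e$, and it is bounded by $2$. Hence $\mathbb E\|\hat\psi_\rho-\psi_\rho\|^2\le4de$.

**Step 5: all noise levels.** For $\rho\le d$, use $\hat\psi_{\rho'}$ at a nearest grid point $\rho'$. The two laws of $y$ are within total variation $\gamma\sqrt d$. Since $\|X\|$ is constant, $\partial_\rho\psi_\rho(y)={\rm Cov}(X\mid y)\,y$, which has norm at most $d\|y\|$. Also $\mathbb E\|y\|^2\le2d^3$. Therefore
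$$\mathbb E\|\hat\psi_{\rho'}-\psi_\rho\|^2\le8de+8d^{3/2}\gamma+4d^5\gamma^2\le d^{-2a-2}\le d^{-2a}\sigma^2 .$$
For $\rho>d$, return the signs of the first $nm$ coordinates of $y$, followed by zeros. Its mean squared distance to $X$, and hence to $\psi_\rho$, is at most $4de^{-\rho^2/2}\le d^{-2a}\sigma^2$. ∎

## B The Proof of Lemma 6.1

A *branch* is a node of depth one together with all its descendants. Every branch has $\mu$-mass at most $1/F$.

Given the table, define a *play* as follows. Draw a leaf $u\sim\mu$ and a cell $y\sim k(\cdot\mid u)$, and receive the payoff
$$\phi=\langle\xi_u(y)-\tilde s(y),\,A(y)-\tilde s(y)\rangle\in[-4M^2,4M^2].$$
Its mean is $\Phi(\omega)=\langle\bar s-\tilde s,A-\tilde s\rangle_{L_2}$. Expanding the square gives
$$\|\tilde s-\bar s\|^2\le\|A-\bar s\|^2+2\Phi(\omega). \tag{6}$$

Make $r=\lceil3S/\eta\rceil$ plays, independent given the table. Reveal the root entry at the start. After each play, reveal $(u,y)$ and every branch touched by the leaf, the exploration or the network. Call the revealed branches *old* and the others *new*. Given this history, the entries in new branches are still independent and uniform. By (1), the number of old branches is at most
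$$r(1+1/\theta+Q')\le12SQ'/\eta^2\le\eta F .$$
Their total mass is therefore at most $\eta$.

We bound the conditional mean of the next payoff. For $v\in\mathcal F_N$, sum over the leaves $u$ at or below $v$ to define
$$V_v=\sum_{u\succeq v}W_u,\qquad D_v=\sum_{u\succeq v}W_u(\xi_u-\tilde s)-W_v(\xi_v-\tilde s).$$
The definition of $\tilde s$ gives
$$\Phi=\sum_y\Big\langle\eta Z_N^*\,\tilde s+\sum_{v\in\mathcal F_N}D_v,\ A-\tilde s\Big\rangle,\qquad|\langle D_v,A-\tilde s\rangle|\le4M^2(W_v+V_v).$$
Since $\sum_yW_v(y)=\mu(v)$, every table satisfies $\sum_yZ_N^*\le N+1$. Thus the terms containing $\eta Z_N^*\tilde s$ contribute at most $2M^2(N+1)\eta$. Leaves have $D_v=0$. The other frontier nodes fall into three classes.

1. *Nodes in old branches.* Summing $W_v+V_v$ over these nodes and over $y$ gives at most $(N+1)\eta$. They contribute at most $4M^2(N+1)\eta$.

2. *Nodes in new branches such that $A(y)$ reads no entry at or below them.* Condition also on all entries read by the exploration and by $A(y)$. This fixes $\tilde s$, $A$ and $W_v$, and leaves the entries at or below $v$ uniform. By (3), $D_v$ has conditional mean zero.

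3. *The remaining nodes in new branches.* There are at most $Q'$ of them. None was opened, so each has $W_v<2\theta Z_N^*$. Run the exploration first and the network second. Just before the network first reads an entry at or below $v$, the conditional mean of $V_v$ is $W_v$, by (3). In expectation, these nodes contribute at most $16M^2Q'\theta(N+1)=16M^2(N+1)\eta$.

So each payoff has conditional mean at most $\beta:=24M^2(N+1)\eta$. The variables $4M^2+\phi$ are nonnegative, and hence
$$\mathbb E(4M^2+\Phi)^r=\mathbb E\prod_{i=1}^r(4M^2+\phi_i)\le(4M^2+\beta)^r .$$
By Markov's inequality,
$$\mathbb P(\Phi>2\beta)\le\Big(1-\frac{\beta}{4M^2+2\beta}\Big)^r\le e^{-\eta r}\le e^{-3S}.$$
Finally, $\eta\le\epsilon^4d^{-3}$ gives $4\beta\le0.07\epsilon^2$ for large $d$. Now (6) proves the lemma. ∎

## C The Proof of Lemma 6.2

We again call a set of revealed branches old and the others new. The exploration *cut at depth $D'$* follows the rules of Section 6.2, except that it opens no node of depth at least $D'$ in a new branch. Its reply depends only on the seeds, the old branches and the entries of depth less than $D'$.

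**Lemma C.1.** *Let $D\ge1$ and $D'=D+\ell\le N-1$. Fix a cell $y$, the old branches and all entries of depth less than $D$. Let the other entries be uniform. Given the table, consider the laws of the full reply and of the reply cut at depth $D'$, over fresh seeds. Their total variation distance has expectation at most $d^{3a+1}\eta$.*

**Proof.** Run the full exploration and condition on its seeds. Then $\bar Z=Z_D^*$ is fixed.

*The window.* By (3), the total weight of the nodes of $\mathcal F_j$ in new branches is a nonnegative martingale for $j\ge D$. It starts at a value at most $\bar Z$. With probability at least $1-\eta$, it never exceeds $\bar Z/\eta$. On this event, every node opened at depth at least $D$ in a new branch has weight in
$$J=[\theta\bar Z,\ \bar Z/\eta].$$

*The halving.* Call the nodes of depth $D$ in $\mathcal F_D$ that lie in new branches *live*. Inductively, a child of a live node is live if its weight lies in $J$.

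Fix a live node $v$ of depth $j-1$ and a word $z$. Given $e_v=e$, the child $vz$ is allowed with probability $F^{\kappa j+e-n}$, and its weight is then
$$\mu(v)\,k(y\mid vz)\,F^{-\kappa j-e}.$$
By (1), $F>1/(\theta\eta)$, so at most one of the two values of $e$ puts this weight in $J$. The expected weight of the live children of $v$ is therefore at most
$$\tfrac12\sum_z\mu(v)\,k(y\mid vz)\,F^{-n}=\tfrac12W_v .$$
Let $R$ be the total weight of the live nodes of depth $D'$ and all their descendants. By the last display and (3),
$$\mathbb ER\le(N+1)2^{-\ell}\bar Z\le\eta^3\bar Z .$$
So, with probability at least $1-2\eta$, we have $R\le\eta^2\bar Z$, and every node opened at depth $D'$ in a new branch is live. Call this event $E$.

*The comparison.* Run the cut exploration with the thresholds $\tau_j$ of the full one. The two frontiers differ only at or below the nodes opened at depth $D'$ in new branches. On $E$, the two values of $Z_j^*$ agree for $j\le D'$ and differ by at most $R$ afterwards. The numerators of $\tilde s$ differ by at most $2MR$, and the denominators by at most $2R$. Both denominators are at least $\eta\bar Z$. Hence the two values of $\tilde s$ differ by at most $4M\eta$.

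*The coupling.* For a fixed table, couple the thresholds of the two explorations maximally, one at a time, and then couple the noisy replies. The uniform laws on $[x,2x]$ and $[x',2x']$ are within total variation $2|x-x'|/x$. On $E$, each threshold thus costs at most $2\eta^2$.

Shifting the law of $\zeta_y$ by a vector of norm at most $4M\eta$ costs at most $40pM\eta/\epsilon$. Outside $E$, we bound each of the $N+1$ costs by $1$. The expected total is at most
$$2(N+1)\eta+2N\eta^2+40pM\eta/\epsilon\le d^{3a+1}\eta .\qquad∎$$

**Proof of Lemma 6.2.** Decode each block of the sampler's output to a nearest inner codeword. This gives words $\hat u_1,\dots,\hat u_N\in\mathbb F^n$. A leaf $u$ with $\mu(u)>0$ *matches* the output if each $u_j$ differs from $\hat u_j$ in at most $n/8$ coordinates. Every $\mathcal C_v$ has minimum distance above $n/2$. So there is at most one matching leaf, and it can be found level by level within one branch.

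Run the sampler $r=S+2$ times with the same table and seeds and with independent coins. Reveal the root entry at the start. After each run, reveal its transcript, all branches opened by its explorations, and the branch used to check for a match. A run *wins* if its output has a matching leaf in a branch that was new when the run began.

Given the history, the new branches and the seeds of unqueried cells keep their original law. By (1), there are at most $r(Kd^a/\theta+1)\le F/4$ old branches. Their total mass is at most $1/4$.

*Each run wins with conditional probability at most $1/4$.* Put $D_i=1+i\ell$. Consider a modified run in which each cell first queried in round $i$ receives the reply cut at depth $D_i$. A cell queried earlier, in this run or a previous one, receives its stored reply.

In the modified run, the queries of round $i$ depend on the table only through the old branches and the entries of depth less than $D_{i-1}$. So Lemma C.1 applies to each of them. We can therefore couple the real and modified runs, with the same table, so that they agree except with probability
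$$Kd^a\cdot d^{3a+1}\eta\le1/8 .$$

By (1), $D_K\le N-1$. Thus the modified output, and its only possible matching node of depth $N-1$, are independent of the entries of depth $N-1$ in new branches. A uniform coset of dimension at most $n/2$ contains a word within distance $n/8$ of $\hat u_N$ with probability at most
$$2^nF^{n/8}F^{-n/2}\le1/8 .$$
Adding the two bounds gives $1/4$. Hence all $r$ runs win with probability at most $4^{-r}$.

*An accurate sampler wins with probability at least $1/2$.* Fix a table and seeds for which the output law is within $W_1$ distance $\sqrt d/32$ of $q^\omega$. Couple the output with $X\sim q^\omega$ so that their distance is at most $\sqrt d/8$ with probability at least $3/4$.

Inner codewords are at Euclidean distance at least $\sqrt m$, so each wrongly decoded block contributes at least $m/4$ to the squared distance. More than $n/8$ wrong blocks would contribute more than $nm/32\ge d/64$. Thus the leaf of $X$ matches with probability at least $3/4$. It lies in an old branch with probability at most $1/4$. So each run wins with probability at least $1/2$, given the earlier runs.

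It follows that $2^{-r}\,\mathbb P(\text{the sampler is accurate})\le4^{-r}$. This proves the lemma. ∎

## D The Proof of Proposition 5.2

Every atom of $q^\omega$ has mass $w_e=w_0F^{-e}$ for some $e\in\{0,\dots,N\}$, where $w_0$ does not depend on $\omega$. Put $\delta=d^{-2}$.

Define a reference law of pairs $(e,\mathcal H)$ as follows. Draw $e$ uniformly, and include each point of $\{\pm1\}^{nm}\times\{0\}^{d-nm}$ in $\mathcal H$ independently with probability $\delta w_e$. The forward process has one time. It draws a reference pair and tosses a fair coin. It then outputs either $(e,\mathcal H)$ with target $0$, or $(e,\mathcal H\cup\{X\})$ with target $X/\sqrt d$.

Let $Z=q^\omega(\mathcal H)/(\delta w_e)$. The observation has density $(1+Z)/2$ relative to the reference law, and its score is
$$s(e,\mathcal H)=\frac1{1+Z}\sum_{x\in\mathcal H}\frac{q^\omega(x)}{\delta w_e}\,\frac{x}{\sqrt d}.$$
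Call an atom in $\mathcal H$ of mass exactly $w_e$ a *hit*. Under the reference law, each of the following events has probability $O(d^{-4})$.

- There are at least two hits. This has probability at most $\delta^2$.
- The set $\mathcal H$ contains a heavier atom. This has probability at most $\delta/F$.
- The lighter atoms contribute more than $2$ to $Z$. Their contribution has mean at most $1$ and variance at most $1/(\delta F)$.
- The estimate differs from $s$ by more than $\delta$. This has probability at most $2d^{-8}/\delta^2$.

Outside these events, a query with no hit has a reply of norm at most $2/3+\delta$. A query with one hit $x$ has a reply within $6\delta$ of $x/\sqrt d$, and this reply has norm above $0.8$ because $nm\ge d-n$.

The sampler queries $d^3$ independent reference pairs. It takes the first reply of norm above $0.8$ and returns the signs of its first $nm$ coordinates, followed by zeros. If there is no such reply, it returns $0$.

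Each atom $x$ is a hit of a given query with probability $\delta q^\omega(x)/(N+1)$. Given that a query has exactly one hit, the law of that hit is thus within total variation $O(N\delta)$ of $q^\omega$. With probability $1-O(1/d)$, some query has a hit and none of the listed events occurs. The output is then the first hit, which proves the proposition. ∎
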